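\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{coron}{Coron's Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\bOmega{\boldsymbol{\Omega}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bPi{\boldsymbol{\Pi}}
\def\bP{\mathbf{P}}
\def\bY{\mathbf{Y}}
\def\bn{\mathbf{n}}
\def\bE#1{\mathbf{E}_{#1}}
\def\mgl{m\mathrm{g}l}
\def\zsl{\zeta_{\rm sl}}

\title[Pendulum Skate with a Tilted Rotor]{Controllability and a Ratchet Effect for the Pendulum Skate with a Tilted Rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

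\begin{document}

\begin{abstract}
We ask whether the internal rotor that balances the pendulum skate can also control its speed when it is mounted along an arbitrary axis. We work on a level set of the vertical angular momentum, which no rotor torque can change. Consider a nondegenerate steady motion at which the axis is neither horizontal nor perpendicular to the blade. If this motion is unstable with the rotor momentum frozen, then the skate is a ratchet: a single function is monotone along all nearby controlled trajectories, whatever their duration and torque, and no control law stabilizes the motion asymptotically. If the motion is stable, then it is locally controllable, and the infimum of the control times is the period of its small oscillations. We also find all axes for which upright sliding at nonzero speed can be asymptotically stabilized; they form two great circles with four points removed. Finally, for a tilted axis in the plane of symmetry and unrestricted torque, a pirouette connects any two sliding speeds with arbitrarily small lean if the radius of gyration in pitch is smaller than the height of the center of mass. This fails if it is larger.
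\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivating Question: Speed of the Pendulum Skate}
The pendulum skate of Gzenda and Putkaradze~\cite{GzPu2020} is a rigid body standing on a blade. It may lean, turn, and slide along the blade, but it cannot pitch or slip sideways. We consider the case where the center of mass of the upright skate lies above the contact point. The system then has two invariants that are linear in the velocities.

Garcia and Ohsawa~\cite{GaOh2023} showed that upright sliding is always unstable, and that upright spinning is stable under an explicit condition. They then added a rotor whose axis is parallel to the blade, and made the sliding Lyapunov stable by the method of Controlled Lagrangians. However, both linear invariants survive any torque applied to this rotor. Hence it can neither restore a perturbed speed nor take the skate from one sliding speed to another.

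This suggests the following question:
\begin{quote}
\emph{Along which axes can the rotor control the speed of the skate as well as its balance?}
\end{quote}
Tilting the axis destroys one of the two invariants, and so one might expect a generic axis to work. We shall see that the opposite is true. With a generic axis, small maneuvers do change the sliding speed, but always in the same direction. Moreover, the reason is precisely the instability that the rotor was introduced to remove.

One-way propulsion is familiar from the planar Chaplygin sleigh with a rotor or an oscillating mass; see Kelly et al.~\cite{KeFaHaTa2012} and Bizyaev, Borisov, and Mamaev~\cite{BiBoMa2017}. In the case of the rotor, the forward momentum grows at a rate proportional to the squared turning rate and to the forward offset of the center of mass. The pendulum skate has no such offset, and the rate of change of its forward momentum has no definite sign.

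The closest work in control theory is on quadratic obstructions. Sussmann~\cite{Su1983} and Beauchard and Marbach~\cite{BeMa2018} proved that a signed quadratic drift prevents local controllability in \emph{small} time, and Brockett~\cite{Br2013} studied large times for a linear system followed by a quadratic integrator. Positive minimal times of quadratic origin are known as well; see, e.g., \cite{Co2007,BeMo2014}. Ruling out stabilization requires more, namely an obstruction for the full nonlinear system in a neighborhood that does not shrink as the time grows. The difficulty is that the skate has a surface of equilibria on which the quadratic drift vanishes, so that the drift does not dominate a general cubic remainder. To our knowledge, the controllability of the pendulum skate has not been studied before.

\subsection{Main Results and Outline}
Let $\bn=(n_1,n_2,n_3)$ be the unit vector along the rotor axis in the body frame, whose first axis is the blade and whose third axis passes through the center of mass. In Section~\ref{sec:model}, we show that the vertical angular momentum about the center of mass is conserved for every axis and torque. All our results concern the four-dimensional control system on one of its level sets. With the rotor momentum frozen, the lean obeys a conservative equation, whose nondegenerate equilibria are saddles or centers.

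Sections~\ref{sec:ratchet} and~\ref{sec:time} treat every saddle and center at which the axis is neither horizontal nor perpendicular to the blade. Near a saddle, we construct a function that is monotone along all controlled trajectories (Theorem~\ref{thm:ratchet}). A saddle is therefore neither locally controllable in any time nor asymptotically stabilizable by any feedback. A center with oscillation frequency $\nu$ is locally controllable in every time $T>2\pi/\nu$ and in no time $T<2\pi/\nu$ (Theorem~\ref{thm:time}). So, among these equilibria, the locally controllable ones are exactly those that are already stable.

In Section~\ref{sec:axes}, we answer the above question locally for all axes (Theorem~\ref{thm:axes}). Sliding at a nonzero speed is locally controllable, or asymptotically stabilizable, if and only if exactly one of $n_1,n_3$ vanishes and the axis is not parallel to the blade.

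Finally, in Section~\ref{sec:large}, we allow large rates and torques, assuming $n_2=0$ and $n_1n_3\neq0$ (Theorem~\ref{thm:large}). Let $m$ be the mass, $l$ the height of the center of mass, and $I_2$ the central moment of inertia in pitch. If $I_2<ml^2$, then a detour through a fast spin connects any two sliding speeds with arbitrarily small lean. If $I_2>ml^2$, then no maneuver with small lean takes the skate from rest to sliding against the ratchet. For an explicit range of parameters, this is impossible for any lean short of falling.

\section{Pendulum Skate with a Tilted Rotor}
\label{sec:model}
\subsection{Equations of Motion}
Let $\{\bE1,\bE2,\bE3\}$ be the body frame, with $\bE1$ along the blade and the center of mass at $l\bE3$ from the contact point, where $l>0$. In this frame, $\bOmega$ is the angular velocity, $\bY$ is the velocity of the contact point, and $\bGamma$ is the upward unit vector. The central inertia tensor $\mathbb{I}_0$ of the body is diagonal and positive definite.

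We place an axisymmetric rotor at the center of mass. It has axis $\bn$, axial and transverse moments of inertia $J_1$ and $J_2$, and angle $\theta$, and is driven by a torque $u$. Let $m$ be the total mass and set $\mathbb{I}:=\mathbb{I}_0+J_2\,\mathrm{Id}=\operatorname{diag}(I_1,I_2,I_3)$. The reduced Lagrangian is
\[
\ell=\frac12\bOmega\cdot\mathbb{I}\bOmega-\frac{J_2}{2}(\bn\cdot\bOmega)^2+\frac{J_1}{2}(\bn\cdot\bOmega+\dot\theta)^2+\frac m2\|\bY+l\bOmega\times\bE3\|^2-\mgl\,\Gamma_3 .
\]
The case $\bn=\bE1$ is the system of \cite{GaOh2023}. We call $k:=J_1(\bn\cdot\bOmega+\dot\theta)-J_2\,\bn\cdot\bOmega$ the \emph{rotor momentum}. The momenta conjugate to $\bY$ and $\bOmega$ are then
\[
\bP=m(\bY+l\bOmega\times\bE3),\qquad \bPi=\mathbb{I}\bOmega+k\bn+l\bE3\times\bP,
\]
and the nonholonomic Euler--Poincar\'e equations \cite{GzPu2020,GaOh2023} read
\begin{equation}\label{eq:EP}
\begin{gathered}
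\dot{\bPi}=\bPi\times\bOmega+\bP\times\bY-\mgl\,\bE3\times\bGamma+\lambda_1\bE1\times\bGamma,\\
\dot{\bP}=\bP\times\bOmega+\lambda_2\bGamma+\lambda_3\bE1\times\bGamma,\qquad
\dot{\bGamma}=\bGamma\times\bOmega,\qquad
\frac{d}{dt}(k+J_2\,\bn\cdot\bOmega)=u .
\end{gathered}
\end{equation}
The multipliers $\lambda_i$ enforce the constraints, which are bilateral and amount to
\[
\bGamma=(0,\sin\phi,\cos\phi),\qquad \bOmega=v\bE1+\omega\bGamma,\qquad \bY=Y\bE1 .
\]
Here $\phi\in(-\pi/2,\pi/2)$ is the lean, $v=\dot\phi$, $\omega$ is the turning rate, and $Y$ is the signed speed.

\subsection{Reduced Control System}
Let us set $M:=I_1+ml^2$, $p:=m(Y+l\omega\sin\phi)$, and
\begin{gather*}
A(\phi):=I_2\sin^2\phi+I_3\cos^2\phi,\qquad N(\phi):=\bn\cdot\bGamma=n_2\sin\phi+n_3\cos\phi,\\
F(\phi):=l\int_0^\phi\frac{N(s)\cos s}{A(s)}\,ds,\qquad G(\phi):=l\int_0^\phi\frac{\cos s}{A(s)}\,ds,\\
\mu:=A\omega+Nk,\qquad c:=p/m+\mu G-kF .
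\end{gather*}
For $k=0$, the functions $\mu$ and $c$ are the two linear invariants found in \cite{GzPu2020}.

\begin{proposition}\label{prop:reduced}
The vertical angular momentum $\mu$ is conserved for every torque. On a level set of $\mu$, the state $\zeta:=(\phi,v,k,c)$ satisfies
\begin{equation}\label{eq:sys}
\dot\phi=v,\qquad M\dot v+n_1w=-V_\phi(\phi,k,c),\qquad \dot k=w,\qquad \dot c=-F(\phi)\,w,
\end{equation}
where subscripts on $V$ denote partial derivatives and
\[
V:=\frac{(\mu-kN)^2}{2A}+\frac m2(c-\mu G+kF)^2+\mgl\cos\phi .
\]
The torque is $u=u_0(\zeta)+u_1(\phi)w$, where $u_0,u_1$ are analytic, $u_1>0$, and $u_0=0$ wherever $v=V_\phi=0$.
\end{proposition}
\begin{proof}
We have $\bP=(p,-mlv,0)$, $\Pi_1=Mv+n_1k$, and $\bPi\cdot\bGamma=\mu+lp\sin\phi$. Differentiating $\Pi_1$, $\bPi\cdot\bGamma$, and $P_1$ with \eqref{eq:EP} eliminates the multipliers:
\begin{gather*}
M\dot v+n_1\dot k=\tfrac12A'\omega^2+N'k\omega+lp\omega\cos\phi+\mgl\sin\phi,\\
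\frac{d}{dt}(\mu+lp\sin\phi)=mlYv\cos\phi,\qquad \dot p=-ml\omega v\cos\phi .
\end{gather*}
The last two equations give $\dot\mu=0$. Substituting $\omega=(\mu-kN)/A$, we find $\dot p=-m(\mu G'-kF')v$, i.e., $\dot c=-F\dot k$, and the right-hand side of the first equation becomes $-V_\phi$. Finally, $u=w+J_2\frac{d}{dt}(n_1v+N\omega)$ has the stated form with $u_1=1-J_2(n_1^2/M+N^2/A)$. This is positive because $M>J_2$, $A>J_2$, and $n_1^2+N^2\le1$.
\end{proof}

We may therefore regard $w$ as the control. A \emph{trajectory} is a solution of \eqref{eq:sys} with $|\phi|<\pi/2$ and a locally bounded measurable $w$. The value of $\mu$ is always fixed.

\subsection{Equilibria}
The equilibria, or steady motions, are the states with $v=V_\phi=0$, taken with $w=0$. If the rotor momentum is frozen, then $M\ddot\phi=-V_\phi$ with constant $k$ and $c$. Accordingly, we call an equilibrium a \emph{saddle} if $V_{\phi\phi}<0$ and a \emph{center} if $V_{\phi\phi}>0$. The small oscillations about a center have frequency $\nu:=\sqrt{V_{\phi\phi}/M}$.

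\begin{example}[Sliding and spinning]\label{ex:eq}
Upright sliding with speed $Y$ is the equilibrium $\zsl(Y):=(0,0,0,Y)$ on the level $\mu=0$. It is a saddle, since $V_{\phi\phi}=-\mgl$. Upright spinning with rate $\Omega_0$ and $k=0$ is the equilibrium $\zeta=0$ on the level $\mu=I_3\Omega_0$. There
\begin{equation}\label{eq:spin}
V_{\phi\phi}=(I_3+ml^2-I_2)\Omega_0^2-\mgl,
\end{equation}
and the positivity of this number is the stability condition of \cite{GaOh2023}.
\end{example}

An equilibrium $\zeta_0$ is \emph{locally controllable in time $T$} if, for every $\eps>0$, any two states close enough to $\zeta_0$ are joined in time $T$ by a trajectory with $|\zeta-\zeta_0|\le\eps$ and $|w|\le\eps$. It is \emph{asymptotically controllable} if, for every neighborhood $U$ of $\zeta_0$, every state close enough to $\zeta_0$ is the initial point of a trajectory that stays in $U$ and tends to $\zeta_0$. The first property implies the second. The second is necessary for asymptotic stabilization by any feedback, including discontinuous and time-dependent ones.

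\section{Ratchet at Saddles}
\label{sec:ratchet}
In this section and the next, $\zeta_0=(\phi_0,0,k_0,c_0)$ is a saddle or a center at which
\begin{equation}\label{eq:tilt}
n_1N(\phi_0)\neq0,
\end{equation}
that is, the axis is neither perpendicular to the blade nor horizontal. Then the numbers $\beta:=n_1/M$, $F'(\phi_0)$, and $\lambda:=-V_{\phi\phi}(\zeta_0)/M$ are all nonzero.

\subsection{Normal Form}
We first remove the control from three of the equations by passing to invariants of the control vector field, a standard reduction (see, e.g., \cite{AgSa1987}). Setting $\bar k:=k+v/\beta$ and $\bar c:=c-F(\phi)v/\beta$, we obtain from \eqref{eq:sys}
\begin{equation}\label{eq:bar}
\beta\dot{\bar k}=-V_\phi/M,\qquad \dot{\bar c}=-F(\phi)\dot{\bar k}-F'(\phi)v^2/\beta .
\end{equation}

Next, we adapt the coordinates to the whole surface of equilibria. Let $\phi_*(k,c)$ be the solution of $V_\phi=0$ near $\zeta_0$, and consider the planar vector field $D:=\partial_k-F(\phi_*(k,c))\,\partial_c$. Let $s(k,c)$ be the local solution of $Ds=0$ with $s(k_0,c)=c-c_0$. Define
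\[
\eta:=\phi-\phi_*(\bar k,\bar c),\qquad \sigma:=-\frac{\beta}{F'(\phi_0)}\,s(\bar k,\bar c),\qquad
a:=\frac{(D\phi_*)(k_0,c_0)}{\beta},\qquad d:=1-\lambda a^2 .
\]
Then $(\eta,v,\bar k-k_0,\sigma)$ are coordinates centered at $\zeta_0$, and the nearby equilibria form the surface $\eta=v=0$. We write $O_j$ for a smooth function of $\zeta$ alone that is bounded near $\zeta_0$ by a constant times $|\zeta-\zeta_0|\,(|\eta|+|v|)^j$.

\begin{lemma}\label{lem:normal}
Along every trajectory near $\zeta_0$,
\begin{equation}\label{eq:pre}
\beta\dot{\bar k}=\lambda(\eta+av)+O_1,\qquad \dot\eta=d\,v-\lambda a\eta+O_1,\qquad \dot\sigma=Q+O_2,
\end{equation}
where $Q:=v^2+\lambda a\eta v+\lambda\eta^2$. If $d\neq0$, set
\[
r:=\frac{\beta d}{\lambda}(\bar k-k_0)-a\eta,\qquad \xi:=\dot\eta,\qquad S:=d^2\sigma-\frac12\lambda a(d+2)\eta^2 .
\]
Then $(r,\eta,\xi,S)$ are coordinates centered at $\zeta_0$, the quantities $|\eta|+|\xi|$ and $|\eta|+|v|$ are comparable, and an invertible affine change of control $w\mapsto\tilde w$, fixing $w=0$ at $\zeta_0$, gives
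\begin{equation}\label{eq:normal}
\dot r=\eta+O_1,\qquad \dot\eta=\xi,\qquad \dot\xi=\tilde w,\qquad \dot S=\xi^2+\lambda\eta^2+O_2 .
\end{equation}
\end{lemma}
\begin{proof}
To first order at $\zeta_0$, we have $-V_\phi/M=\lambda(\phi-\phi_*(k,c))$ and $\phi_*(\bar k,\bar c)-\phi_*(k,c)=av$. Since $V_\phi$ vanishes identically on $\eta=v=0$, the first equation of \eqref{eq:pre} follows. For any smooth function $H(k,c)$, equations \eqref{eq:bar} give
\[
\frac{d}{dt}H(\bar k,\bar c)=(DH)\,\dot{\bar k}-H_c\,\Bigl[\bigl(F(\phi)-F(\phi_*)\bigr)\dot{\bar k}+F'(\phi)v^2/\beta\Bigr],
\]
with $DH$, $H_c$, and $\phi_*$ evaluated at $(\bar k,\bar c)$. By the first equation, the bracket equals $F'(\phi_0)Q/\beta+O_2$. The choices $H=\phi_*$ and $H=s$ yield the other two equations of \eqref{eq:pre}.

Now let $d\ne0$. By \eqref{eq:pre}, $\xi$ is a function of $\zeta$ with linear part $\xi_0:=d\,v-\lambda a\eta$, which proves the claims on the coordinates. The derivative $\dot\xi$ is affine in $w$ and equals $-\beta d\,w$ at $\zeta_0$, so we may take $\tilde w:=\dot\xi$. The remaining equations follow from the identities
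\[
d(\eta+av)-a\xi_0=\eta,\qquad d^2Q=\xi_0^2+\lambda\eta^2+\lambda a(d+2)\eta\xi_0,
\]
both of which use $d+\lambda a^2=1$.
\end{proof}

The point of this construction is that the remainder $O_2$ vanishes to second order on the entire surface of equilibria. This is what makes the next result uniform in time.

\subsection{Monotone Function}
\begin{theorem}[Ratchet]\label{thm:ratchet}
Let $\zeta_0$ be a saddle satisfying \eqref{eq:tilt}. There exist a neighborhood $U$ of $\zeta_0$, a constant $\eps_0>0$, and a smooth function $S\colon U\to\R$, vanishing at $\zeta_0$ with nonzero differential, such that
\begin{equation}\label{eq:ratchet}
\dot S\ge\eps_0\,(v^2+V_\phi^2)
\end{equation}
along every trajectory in $U$, regardless of its duration and control. Consequently, $\zeta_0$ is not asymptotically controllable, it is not locally controllable in any time, and every periodic trajectory in $U$ is constant.
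\end{theorem}
\begin{proof}
Here $\lambda>0$. If $d\neq0$, take $S$ from Lemma~\ref{lem:normal}. If $d=0$, take $S:=\sigma$, and note that $Q=v^2+v(\eta/a)+(\eta/a)^2$. In both cases, $\dot S$ is a positive definite quadratic form in $(\eta,v)$ plus $O_2$. Since $V_\phi=O(|\eta|+|v|)$, we obtain \eqref{eq:ratchet} on a small enough $U$.

There are states with $S>0$ arbitrarily close to $\zeta_0$, and no trajectory in $U$ starting at such a state can tend to $\zeta_0$. If $S$ is constant along a trajectory, then $v=V_\phi=0$ along it. Hence $n_1w=0$ by \eqref{eq:sys}, and the trajectory is constant.
\end{proof}

\begin{corollary}\label{cor:speed}
Suppose that $n_1n_3\neq0$, and let $Y_0\in\R$. Every nonconstant trajectory from $\zsl(Y)$ to $\zsl(Y')$ that stays in a small enough neighborhood of $\zsl(Y_0)$ satisfies $n_1n_3(Y'-Y)<0$.
\end{corollary}
\begin{proof}
At $\zsl(Y)$ we have $\eta=0$ and $s=Y-Y_0$. Since $F'(0)=ln_3/I_3$, the value of $S$ there is a positive constant times $-n_1n_3(Y-Y_0)$.
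\end{proof}

\begin{remark}[Any balancing controller damps the lean]
The controlled Lagrangian of \cite{GaOh2023} makes the skate oscillate about the upright position without decay. If $n_1n_3\ne0$, then no controller produces such oscillations at small amplitude. Indeed, we may take $S$ bounded on $U$, and then \eqref{eq:ratchet} gives $\int_0^\infty v^2\,dt<\infty$ for every trajectory that remains in $U$.
\end{remark}

\section{Minimal Time at Centers}
\label{sec:time}
\subsection{Loops}
Our positive local results rest on the following form of the power series expansion method of Coron and Cr\'epeau~\cite{CoCr2004}; see also \cite[Chapter~8]{Co2007}. Consider a smooth system for $(x,y)\in\R^3\times\R$, affine in a scalar control $w$, of the form
\begin{equation}\label{eq:abstract}
\dot x=\mathsf{H}x+\mathsf{b}w+\cdots,\qquad \dot y=0+\cdots,
\end{equation}
where the dots are of order at least two in $(x,y,w)$ and the pair $(\mathsf{H},\mathsf{b})$ is controllable. Fix $T>0$. A \emph{linear loop} is a smooth solution $(x^\circ,w^\circ)$ of $\dot x=\mathsf{H}x+\mathsf{b}w$ with $x^\circ(0)=x^\circ(T)=0$.

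\begin{lemma}\label{lem:loop}\leavevmode
\begin{enumerate}[(i)]
\item Every linear loop gives a family of trajectories of \eqref{eq:abstract} on $[0,T]$, smooth in a small parameter $\eps$, that lead from the origin to a point $(0,\Delta(\eps))$ and satisfy $(x,y,w)=\eps(x^\circ,0,w^\circ)+O(\eps^2)$ uniformly.
\item If two linear loops give $\Delta_\pm(\eps)=\pm a_\pm\eps^j+O(\eps^{j+1})$ with $a_\pm>0$, then the origin is locally controllable in time $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:loop}.
\end{proof}

\begin{remark}
At $\zsl(Y_0)$ one finds $d=1-Mml\,n_3^2Y_0^2/(\mathrm{g}I_3^2n_1^2)$. Hence, for all but two speeds $Y_0$, part~(i) applies to \eqref{eq:normal} and provides arbitrarily small maneuvers of the kind considered in Corollary~\ref{cor:speed}.
\end{remark}

\subsection{Minimal Time}
\begin{theorem}\label{thm:time}
A center with frequency $\nu$ that satisfies \eqref{eq:tilt} is locally controllable in every time $T>2\pi/\nu$, and in no time $T<2\pi/\nu$.
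\end{theorem}
\begin{proof}
Here $\lambda=-\nu^2$ and $d\ge1$, so \eqref{eq:normal} applies.

Let $T<2\pi/\nu$. Consider a trajectory on $[0,T]$ that starts at $\zeta_0$, stays within distance $\eps$ of it, and ends with $r=\eta=\xi=0$. In terms of the $L^2(0,T)$ norm, we have $\|\eta\|\le T\|\xi\|$, and so the equation for $r$ gives $\int_0^T\eta\,dt=O(\eps)\|\xi\|$. Since $\eta(0)=\eta(T)$, Wirtinger's inequality gives
\[
\|\eta\|^2\le\Bigl(\frac{T}{2\pi}\Bigr)^2\|\xi\|^2+\frac1T\Bigl(\int_0^T\eta\,dt\Bigr)^2 .
\]
Therefore $S(T)\ge\bigl(1-(\nu T/2\pi)^2-O(\eps)\bigr)\|\xi\|^2\ge0$ for small $\eps$. So the states with $r=\eta=\xi=0$ and $S<0$ cannot be reached in this way.

Let $T>2\pi/\nu$. The system \eqref{eq:normal} has the form \eqref{eq:abstract} with $x=(r,\eta,\xi)$ and $y=S$. Every $\psi\in C_c^\infty(0,T)$ with zero mean is the $\eta$-component of a linear loop, for which
\[
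\Delta(\eps)=\eps^2\int_0^T(\dot\psi^2-\nu^2\psi^2)\,dt+O(\eps^3).
\]
For $\psi=\sin(2\pi jt/T)$, the integral is negative if $j=1$ and positive if the integer $j$ is large. These sines are $H^1$ limits of functions in $C_c^\infty(0,T)$ with zero mean. Hence both signs occur, and Lemma~\ref{lem:loop} applies.
\end{proof}

\begin{example}[Spinning equilibrium]
Let $n_1n_3\neq0$. The spinning equilibrium of Example~\ref{ex:eq} is locally controllable in no time if \eqref{eq:spin} is negative. If \eqref{eq:spin} is positive, then the infimum of the control times is
\[
2\pi\sqrt{\frac{I_1+ml^2}{(I_3+ml^2-I_2)\Omega_0^2-\mgl}}\,,
\]
independently of the axis.
\end{example}

\section{Rotor Axes that Control the Speed}
\label{sec:axes}
Theorem~\ref{thm:ratchet} excludes every axis with $n_1n_3\ne0$ at the sliding equilibrium. For the remaining axes, the answer is decided by terms of order three or four.

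\begin{theorem}\label{thm:axes}
Let $Y_0\neq0$. On the level $\mu=0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\zsl(Y_0)$ is asymptotically controllable.
\item $\zsl(Y_0)$ is locally controllable in some time.
\item $\zsl(Y_0)$ is locally controllable in every time $T>0$.
\item A continuous time-periodic feedback makes $\zsl(Y_0)$ locally asymptotically stable.
\item Exactly one of $n_1$ and $n_3$ vanishes, and $\bn\neq\pm\bE1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:axes}.
\end{proof}

In particular, turning the rotor of \cite{GaOh2023} from the blade axis $\bE1$ to the upright axis $\bE3$ allows it to control the speed together with the balance, whereas no intermediate position in the plane of $\bE1$ and $\bE3$ does so locally.

\begin{remark}[Time dependence of the feedback]
Since $\dot p=-ml\omega\dot\phi\cos\phi$, the pair $(\dot\phi,\dot p)$ never takes a value $(0,\eps)$ with $\eps\ne0$. Thus Brockett's necessary condition~\cite{Br1983} fails for every axis, and the feedback in (iv) cannot be both smooth and time-independent.
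\end{remark}

\section{Large Maneuvers}
\label{sec:large}
\subsection{Pirouette or Barrier}
Can the skate overcome the ratchet by leaving the neighborhood in Corollary~\ref{cor:speed}? Let us suppose that $\mu=0$, $n_2=0$, and $n_1n_3\ne0$, and set
\[
\kappa:=\frac{n_1}{n_3},\qquad K:=n_3k,\qquad f:=\frac{\cos^2\phi}{A},\qquad h:=-\frac{f'}{2f}=\frac{I_2\tan\phi}{A},\qquad \Phi:=\int_0^\phi f(s)\,ds .
\]
Then $F=ln_3\Phi$, and \eqref{eq:sys} becomes
\begin{equation}\label{eq:sym}
M\ddot\phi+\kappa\dot K=f\,(hK^2-lKp)+\mgl\sin\phi,\qquad \dot p=mlfK\dot\phi .
\end{equation}
These equations are invariant under $(\kappa,K,p)\mapsto(-\kappa,-K,-p)$, so we assume $\kappa>0$ in the proofs.

\begin{theorem}\label{thm:large}
Suppose that $n_2=0$ and $n_1n_3\neq0$, and impose no bound on the torque or the duration.
\begin{enumerate}[(i)]
\item If $I_2<ml^2$, then for all $Y,Y'\in\R$ and $\delta>0$ there is a trajectory from $\zsl(Y)$ to $\zsl(Y')$ with $|\phi|\le\delta$.
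\item If $I_2>ml^2$, then there is $\delta>0$ such that no trajectory with $|\phi|\le\delta$ leads from $\zsl(Y)$ to $\zsl(Y')$ when $\kappa Y\le0<\kappa Y'$.
\item The conclusion of (ii) holds for all trajectories, with no restriction on the lean beyond $|\phi|<\pi/2$, if
\begin{equation}\label{eq:global}
I_*:=\min(I_2,I_3)\ge ml^2\qquad\text{and}\qquad \kappa^2\ge\frac{3m^2l^4M}{4I_3^2I_*}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:pirouette} for (i). For (ii) and (iii), consider
\[
W:=\Phi\,(Mv+\kappa K)-\frac{\kappa p}{ml},
\]
which equals $-\kappa Y/l$ at $\zsl(Y)$. From \eqref{eq:sym}, we obtain
\[
\dot W=Mfv^2+\Phi f\,(hK^2-lKp)+\mgl\,\Phi\sin\phi .
\]
Substituting $p=ml\Phi K+ml(M\Phi v-W)/\kappa$ and completing the square, we find
\[
\dot W=\frac{ml^2}{\kappa}\Phi fK\,W+\mgl\,\Phi\sin\phi+Mf\Bigl(v-\frac{ml^2}{2\kappa}\Phi^2K\Bigr)^2+f\Phi^2K^2R(\phi),
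\]
where
\[
R(\phi):=\frac{h}{\Phi}-ml^2-\frac{m^2l^4M}{4\kappa^2}\Phi^2 .
\]
If $R\ge0$ along a trajectory, then all terms of $\dot W$ after the first are nonnegative, and so $W\ge0$ persists by Gr\"onwall's inequality.

The function $R$ extends continuously to $\phi=0$ with $R(0)=I_2-ml^2$, which proves (ii). Next, $|\Phi|\le|\phi|/I_3$ and $A\le\max(I_2,I_3)$ give $h/\Phi\ge I_*\tan\phi/\phi\ge I_*(1+\phi^2/3)$. Hence \eqref{eq:global} implies $R\ge0$ on $(-\pi/2,\pi/2)$, which proves (iii).
\end{proof}

\subsection{Examples and Limitations}
\begin{example}
The controlled skate simulated in \cite{GaOh2023} has $I_2=0.3525$ and $ml^2=1.92$ in $\mathrm{kg\cdot m^2}$, in our notation. Part~(i) thus applies to it as soon as its rotor is tilted slightly toward $\bE3$. On the other hand, let $I_1=I_2=I_3=2ml^2$ and $\bn=(\bE1+\bE3)/\sqrt2$. Then \eqref{eq:global} holds, since $\kappa^2=1\ge9/32$. Starting from rest, this skate can be made to slide backward, but no torque brings it to upright forward sliding without a fall.
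\end{example}

\begin{remark}
Parts (ii) and (iii) concern the direction of sliding; they do not assert that the speed is monotone under large maneuvers. We have not decided the borderline case $I_2=ml^2$ outside \eqref{eq:global}, the time $T=2\pi/\nu$ in Theorem~\ref{thm:time}, or the equilibria with $V_{\phi\phi}=0$. Note also that the maneuver in (i) uses large rates and torques, and we do not check that the normal reaction stays positive along it.
\end{remark}

\appendix
\section{Some Proofs}
\subsection{Proof of Lemma~\ref{lem:loop}}
\label{proof:loop}
Choose smooth controls $w_1,w_2,w_3$ that steer the linear system from $0$ to a basis of $\R^3$ in time $T$. By the implicit function theorem, for small $w\in L^\infty(0,T)$, $z^0\in\R^4$, and $x^1\in\R^3$, there is a unique small $\alpha(w,z^0,x^1)\in\R^3$ such that the control $w+\sum_i\alpha_iw_i$ steers \eqref{eq:abstract} from $z^0$ to a state with $x(T)=x^1$. Both $\alpha$ and the final value $y(T)=:\Sigma(w,z^0,x^1)$ are smooth and vanish at $(0,0,0)$.

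For a linear loop, the control $\eps w^\circ$ already gives $x(T)=O(\eps^2)$. Hence $\alpha(\eps w^\circ,0,0)=O(\eps^2)$, and (i) holds with $\Delta(\eps)=\Sigma(\eps w^\circ,0,0)$.

For (ii), fix a small $\eps>0$, so that $\Delta_-(\eps)<0<\Delta_+(\eps)$. If $z^0$ and the target $(x^1,y^1)$ are small enough, then
\[
\Sigma(\eps w_-^\circ,z^0,x^1)<y^1<\Sigma(\eps w_+^\circ,z^0,x^1).
\]
Thus $\Sigma(w,z^0,x^1)=y^1$ for some $w$ on the segment between $\eps w_-^\circ$ and $\eps w_+^\circ$. The resulting control and trajectory are as small as we wish if $\eps$, $z^0$, and $x^1$ are small. \qed

\subsection{Proof of Theorem~\ref{thm:axes}}
\label{proof:axes}
Clearly (iii)$\Rightarrow$(ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i). With $\mu=0$ and $B:=N^2/A$, we have
\begin{equation}\label{eq:zero}
V_\phi=\tfrac12k^2B'+pkF'-\mgl\sin\phi,\qquad p=m(c+kF),\qquad \dot p=mkF'v .
\end{equation}

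\subsubsection*{(i) implies (v)}
If (v) fails, then $n_1n_3\neq0$, or $\bn=\pm\bE1$, or $\bn=\pm\bE2$. In the first case, Theorem~\ref{thm:ratchet} applies. In the second, $F\equiv0$ and so $c$ is conserved. In the third, $n_1=0$ and $V_\phi(0,k,c)\equiv0$, so every trajectory starting at a sliding equilibrium keeps $\phi=v=0$ and $c$ constant. In each case (i) fails.

\subsubsection*{(v) implies (iii)}
We apply Lemma~\ref{lem:loop} with $x=(\phi,v,k)$, $y=c-Y_0$, and any $T>0$. The linear part of the system is
\begin{equation}\label{eq:lin}
M\ddot\phi+n_1\dot k=\mgl\,\phi-mY_0F'(0)\,k,\qquad \dot k=w .
\end{equation}

\emph{Case 1: $n_3=0$ and $n_1n_2\ne0$.} Here $F=ln_2\phi^2/(2I_3)+O(\phi^4)$. The system \eqref{eq:lin} is controllable, because $\frac{d}{dt}(Mv+n_1k)=\mgl\,\phi$, $\dot\phi=v$, and $\dot v$ can be prescribed. Every $\psi\in C_c^\infty(0,T)$ with zero mean is the $\phi$-component of a linear loop, with $n_1w^\circ=\mgl\,\psi-M\ddot\psi$. Integrating $\dot c=-Fw$ and then integrating by parts, we obtain
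\[
\Delta(\eps)=-\frac{ln_2}{2I_3n_1}\,\eps^3\int_0^T(\mgl\,\psi^3+2M\psi\dot\psi^2)\,dt+O(\eps^4).
\]
Take $\psi=\pm(2\psi_1-\psi_2-\psi_3)$, where the $\psi_i$ are disjointly supported translates of one nonnegative bump function. The integral is $\pm6$ times its positive value at $\psi_1$, so both signs occur.

\emph{Case 2: $n_1=0$ and $n_3\neq0$.} Now $Y_0F'(0)\ne0$, so \eqref{eq:lin} is controllable. Every $\psi\in C_c^\infty(0,T)$ is the $\phi$-component of a linear loop, with $k^\circ=(\mgl\,\psi-M\ddot\psi)/(mY_0F'(0))$. By \eqref{eq:zero},
\[
\frac{d}{dt}\Bigl(\frac M2v^2+\frac{p^2}{2m}+\mgl\cos\phi\Bigr)=-\frac12k^2B'(\phi)\,v,
\]
and hence $m\Delta\,(2Y_0+\Delta)=-\int_0^Tk^2B'(\phi)v\,dt$. We have $B'(\phi)=B_j\phi^j+O(\phi^{j+1})$, where $j=0$ and $B_0=2n_2n_3/I_3$ if $n_2\ne0$, whereas $j=1$ and $B_1=-2I_2/I_3^2$ if $n_2=0$. Therefore, with a constant $C\neq0$ independent of $\psi$,
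\[
\Delta(\eps)=C\eps^{j+3}\mathcal{J}[\psi]+O(\eps^{j+4}),\qquad
\mathcal{J}[\psi]:=\int_0^T\psi^j\dot\psi\,(\mgl\,\psi-M\ddot\psi)^2\,dt .
\]
Replacing $\psi(t)$ by $\psi(T-t)$ changes the sign of $\mathcal{J}$, so it suffices to show that $\mathcal{J}\not\equiv0$. Take nonzero $\psi_0,\chi\in C_c^\infty(0,T)$ such that $\psi_0>0$ and $\dot\psi_0>0$ on the support of $\chi$, and let $\psi=\psi_0+\delta^{3/2}\chi\sin(t/\delta)$. As $\delta\to0^+$, the factor $\psi^j\dot\psi$ stays above a positive constant on this support, while the integral of $(\mgl\,\psi-M\ddot\psi)^2$ over it tends to infinity. The integrand is unchanged elsewhere, and so $\mathcal{J}[\psi]\to\infty$.

\subsubsection*{(v) implies (iv)}
We use the following result of \cite{Co1995}; see also \cite[Section~11.2]{Co2007}.

\begin{coron}
Consider an analytic control system of dimension at least four that satisfies the Lie algebra rank condition at an equilibrium $\zeta_0$ with zero control. Suppose that, for every $T>0$, there is a continuous map $\zeta\mapsto w_\zeta\in L^1(0,T)$ near $\zeta_0$ such that $w_\zeta$ steers $\zeta$ to $\zeta_0$ in time $T$ and $\|w_\zeta\|_\infty\to0$ as $\zeta\to\zeta_0$. Then a continuous time-periodic feedback makes $\zeta_0$ locally asymptotically stable.
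\end{coron}

For analytic systems, the rank condition is a consequence of (iii); see \cite[Section~3.2]{Co2007}. It remains to construct $w_\zeta$, which we do in two stages of arbitrarily short duration.

First, the control $\sum_i\alpha_i(0,\zeta-\zsl(Y_0),0)w_i$ from Appendix~\ref{proof:loop} steers $\zeta$ to some $\zsl(Y)$, where $Y$ is continuous in $\zeta$ and equals $Y_0$ at $\zsl(Y_0)$.

Second, for $\mu=0$, the map $(\phi,v,k,c)(t)\mapsto(\phi,-v,-k,-c)(-t)$ takes trajectories to trajectories. Apply it to the two families constructed above, but based at $\zsl(-Y_0)$. This gives trajectories from $\zsl(Y_0-\Delta_\pm(\eps))$ to $\zsl(Y_0)$. The smooth functions $\Delta_\pm$ have leading terms of opposite signs, and each is strictly monotone for small $\eps\ge0$. So we can solve $Y=Y_0-\Delta_\pm(\eps)$ for $\eps$ continuously on either side of $Y_0$, and the corresponding control tends uniformly to zero as $Y\to Y_0$. \qed

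\subsection{Proof of Theorem~\ref{thm:large}(i)}
\label{proof:pirouette}
Any smooth function $\phi(t)$ defines a trajectory for as long as \eqref{eq:sym}, viewed as a differential equation for $(K,p)$, has a solution. We call a state \emph{upright} if $\phi=v=0$. Each step below ends at an upright state and can be carried out with $|\phi|\le\delta$.

\subsubsection*{Step 1: Reaching $p<0$ and $K>0$}
Start from $\zsl(Y)$, and prescribe $\phi=\eps\psi(\tau)$ with $\tau=t/\eps^2$ and $\psi\in C_c^\infty(0,1)$. In terms of $\Pi_1=Mv+\kappa K$ and $\hat K:=\eps K=(\eps\Pi_1-M\psi')/\kappa$, equations \eqref{eq:sym} become
\[
\frac{d\Pi_1}{d\tau}=f\,(h\hat K^2-\eps l\hat Kp)+\eps^2\mgl\sin\phi,\qquad \frac{dp}{d\tau}=mlf\hat K\psi' .
\]
The right-hand sides are smooth in $\eps$, and at $\eps=0$ they equal $0$ and $-mlM(\psi')^2/(\kappa I_3)$. Taking $\int_0^1(\psi')^2\,d\tau$ large and then $\eps$ small, we reach an upright state with
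\[
\varrho:=-\frac{lp}{\kappa I_3}>\sqrt{\mgl/M}.
\]
If $K=0$ there, we restart the clock and prescribe $\phi=\eps\psi(t)$ on $[0,1]$, with a new small $\eps$ and a nonnegative bump function $\psi$. To first order, $\kappa(\dot K-\varrho K)=\mgl\,\phi-M\ddot\phi$, and so
\[
\kappa K(1)=\eps\,(\mgl-M\varrho^2)\int_0^1e^{\varrho(1-t)}\psi\,dt+O(\eps^2)\neq0,
\]
while $p$ stays negative. The symmetry $(\phi,K,p)\mapsto(-\phi,-K,p)$ of \eqref{eq:sym} fixes $\zsl(Y)$. Hence, in either case, we can reach an upright state with $K>0$ and $p=p_0<0$.

\subsubsection*{Step 2: Spinning up}
Prescribe $\phi\equiv0$. Then $p\equiv p_0$ and $\kappa I_3\dot K=-lp_0K$, so $K$ grows exponentially. We can thus reach $K=I_3/\eps$ for every sufficiently small $\eps>0$, with $p_0$ independent of this new $\eps$.

\subsubsection*{Step 3: Removing the speed}
Restart the clock, prescribe $\phi=\eps\psi(t)$ with $\psi\in C_c^\infty(0,1)$, and write $K=I_3x/\eps$. Then \eqref{eq:sym} becomes a system for $(x,p)$ that is smooth in $\eps$ and reduces at $\eps=0$ to
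\begin{equation}\label{eq:limit}
\kappa I_3\dot x=I_2\psi x^2-lxp,\qquad \dot p=mlx\dot\psi,\qquad x(0)=1,\quad p(0)=p_0 .
\end{equation}
Fix a nonzero $\rho\in C_c^\infty(0,1)$ with $\rho\le0$, and let $\Lambda:=ml^2-I_2>0$. For $b\ge0$, set $\chi:=b\dot\rho$ and solve in turn the linear equations
\[
\kappa I_3\dot q=ml\chi(\Lambda\chi+lq),\qquad \kappa I_3\dot x=-(\Lambda\chi+lq)x,\qquad q(0)=p_0,\quad x(0)=1 .
\]
Then $x>0$, and substitution shows that $x$ and $p:=q+ml\chi$ solve \eqref{eq:limit} with $\psi=\psi_b:=\chi/x$. Moreover,
\[
p(1)=q(1)=p_0+\frac{ml\Lambda b^2}{\kappa I_3}\int_0^1\dot\rho^2\exp\Bigl(-\frac{ml^2b\rho}{\kappa I_3}\Bigr)dt .
\]
This is negative for $b=0$ and, since the exponential is at least $1$, positive for some $b=b_1$.

As $\eps\to0$, the solutions of the exact system with $\phi=\eps\psi_b$ exist on $[0,1]$ and converge to the above ones, uniformly in $b\in[0,b_1]$. They depend continuously on $b$. So, for every small $\eps$, some $b$ gives $p(1)=0$, with $x(1)$ bounded below by a positive constant independent of $\eps$. We have thus reached an upright state with $p=0$ and $K$ as large as we wish.

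\subsubsection*{Step 4: Leaving the pirouette}
The upright states with $p=0$ are equilibria in which the skate spins on the spot. At these states,
\[
V_{\phi\phi}=\Lambda K^2/I_3^2-\mgl .
\]
Those with $K>I_3\sqrt{\mgl/\Lambda}$ therefore form a ray of centers satisfying \eqref{eq:tilt}. By Theorem~\ref{thm:time} and the connectedness of the ray, any two of its points are joined by a trajectory with $|\phi|\le\delta$.

Steps 1--3 lead to this ray from $\zsl(Y)$, and also from $\zsl(-Y')$. The symmetry $(\phi,K,p)(t)\mapsto(-\phi,K,-p)(-t)$ of \eqref{eq:sym} fixes the ray pointwise, and turns the latter trajectory into one from the ray to $\zsl(Y')$. Concatenating the three pieces completes the proof. \qed

\end{document}
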